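\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[margin=1.2in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\newcommand{\re}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\rk}{\operatorname{rk}}

\title{Forecast horizons for energy storage with operating constraints under independent price noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far ahead an energy store must know prices in order to act exactly optimally, when non-convex operating constraints link its decisions. Time is discrete, and prices are bounded and independent, with densities at most $1/\sigma$. Their laws may otherwise vary arbitrarily with time. For a store with leakage and a minimum switching time, facing positive prices, we prove that the forecast horizon exceeds $h$ with probability at most $Ke^{-\sigma^2h/K}$, where $K$ depends only on the store and the price range. The same bound holds, on the event that the store keeps cycling, for any steerable store with finitely many levels, no leakage and arbitrary constraints of finite memory. The scale $\sigma^{-2}$ cannot be improved, and without noise the horizon can be infinite even for a store which cycles forever. The proofs rest on an anti-concentration theorem for shortest paths in layered graphs of bounded width, with a single random number per layer.
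\end{abstract}

\section{Introduction}
An electricity store runs for decades, but its operator can plan only over a short window. Schedules are therefore computed on a rolling basis, in the expectation that distant prices have no bearing on present decisions. A window for which this is exactly true is called a \emph{forecast horizon}; see \cite{CHS} for a survey.

For a store limited only by its capacity and power ratings, forecast horizons are well understood. Cruise, Flatley, Gibbens and Zachary \cite{CFGZ} identify them for convex costs. Prat, Lusby, Morales, Pineda and Pinson \cite{Prat} give a test based on two extreme terminal levels. Flatley, MacKay and Waterson \cite{FMW} prove localization in time for non-convex running costs. Their mechanism is a crossing argument. An optimal strategy which takes the store from full to empty must meet every other strategy, and at the meeting point the two can be exchanged at no cost.

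Real plant also has switching times, warm-up times, ramping limits and start-up costs. The exchange then fails, since two strategies may cross while one is charging and the other is discharging. The authors of \cite{FMW} point this out and leave open whether localization survives such constraints. For minimum switching times, they suggest that one full cycle should be enough.

In this paper we study this question in discrete time. We show that, for deterministic prices, no number of cycles is enough. However, suppose that the prices contain independent noise of size $\sigma$, on top of an arbitrary bounded pattern. The horizon then has an exponential tail on the scale $\sigma^{-2}$, and this scale is optimal. We prove this for the switching model of \cite{FMW} with leakage and positive prices. We also prove it for arbitrary constraints of finite memory, provided that the store has finitely many levels, does not leak, can be steered between strategies and keeps cycling. The noise is part of the realized prices, which the operator knows within the window. It is not a forecast error.

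Random or generic costs have been used to obtain related conclusions. In discounted problems, uniqueness of the optimum yields horizons \cite{BS}. For products of random max-plus matrices, the counterpart of localization is the memory loss property of Mairesse \cite{Mai}. Merlet \cite{Mer} proves that it is generic for identically distributed matrices, but his criterion requires a support which is not contained in finitely many hyperplanes. Loff and Skomra \cite{LS} obtain quantitative stability for time-invariant games in which every payoff is perturbed independently. A store has neither stationarity nor this much randomness, since one price multiplies all of the trades available in a period.

The exponent is suggested by an argument of Imry and Ma \cite{IM}. Two schedules which differ over $h$ periods should differ in cost by about $\sigma\sqrt h$, while passing from one to the other has a bounded cost. The difficulty is that optimal schedules depend on the noise, so their cost difference is not a sum of independent terms. The rigorous versions of this argument for general spin systems, due to Aizenman and Wehr \cite{AW} and to Dario, Harel and Peled \cite{DHP}, control averages, in which differences of opposite sign can cancel. We need agreement of individual decisions. Our main tool, Theorem~\ref{thm:ac}, establishes the $\sigma\sqrt h$ separation for the optimal schedules themselves, in any system with boundedly many states. It uses no convexity, monotonicity or stationarity. Its proof combines the one-variable conditioning of the isolation lemma \cite{MVV} and the Kolmogorov--Rogozin inequality \cite{Rog} with an induction on the number of disjoint optimal paths.

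The rest of this section sets out the model. Section~\ref{sec:main} states the results, and Section~\ref{sec:ac} proves Theorem~\ref{thm:ac}. Section~\ref{sec:stores} applies it to storage. Section~\ref{sec:example} gives the example which shows that the scale is optimal, and Section~\ref{sec:conc} concludes.

\subsection{The storage model}
Times are integers, and period $j$ runs from time $j-1$ to time $j$. An interval $I=[s,t]$, with $s<t$, contains the times $s,\ldots,t$ and the $|I|=t-s$ periods $s+1,\ldots,t$. Intervals are \emph{non-overlapping} if they share no period.

A strategy $q$ adds an amount $q_j$ of energy, positive or negative, to the store in period $j$. The level obeys
\[
\ell_j=a\ell_{j-1}+q_j,\qquad 0\le \ell_j\le M,
\]
with $\ell_j=0$ for $j\le0$. Here $a\in(0,1]$, and the store leaks if $a<1$. The amount bought on the market is $\varphi(q_j)$, where $\varphi$ is strictly increasing, $\varphi(0)=0$, and $\varphi$ accounts for conversion losses. The prices $p_j$ lie in a fixed interval $[p_-,p_+]$. Problem $P_T$ is to minimize the total cost over $[0,T]$, subject to $\ell_T=0$. We consider two kinds of store.

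\begin{defn}[Switching store]
The power $q_j$ may take any value in $[-q^-_{\max},q^+_{\max}]$, the function $\varphi$ is continuous with finitely many linear pieces, and the cost of period $j$ is $p_j\varphi(q_j)$. There is a minimum switching time $\tau\ge1$, so that
\begin{equation}\label{eq:switch}
q_iq_j\ge0\qquad\text{whenever } |i-j|\le\tau .
\end{equation}
\end{defn}

This is the model of \cite[Section 4.1]{FMW} in discrete time, with a more general efficiency curve. We do not require $\varphi$ to be convex.

\begin{defn}[Finite-memory store]
There is no leakage, the levels lie in $\{0,1,\ldots,M\}$, and the cost of period $j$ is
\[
p_j\varphi(q_j)+c_j(\ell_{j-d},\ldots,\ell_j).
\]
Here $d\ge1$, and the $c_j$ are arbitrary functions with values in $[-\bar c,\bar c]\cup\{+\infty\}$. A strategy is admissible if its cost is finite. We require the store to be \emph{steerable} in some time $r$: given two admissible strategies, both defined up to time $s+r$, there is an admissible strategy which has the levels of the first up to time $s$ and those of the second from time $s+r$ onwards.
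\end{defn}

The functions $c_j$ can express ramping limits, switching and warm-up times, minimum running times, minimum stable output, start-up costs and planned closures of bounded length.

\begin{defn}[Forecast horizon]
Fix a price sequence $p$. A strategy is \emph{$t$-optimal} if it solves $P_T$, for some $T\ge t$ and some prices in $[p_-,p_+]$ which agree with $p$ in periods $1,\ldots,t$. The \emph{forecast horizon} $h_k$ is the least $h\geq0$ such that all $(k+h)$-optimal strategies have the same $q_1,\ldots,q_k$. If there is no such $h$, then $h_k=\infty$.
\end{defn}

Finally, for $\sigma\in(0,1]$, we call the prices \emph{$\sigma$-noisy} if they are independent and each has a density bounded by $1/\sigma$. An example is any deterministic sequence plus independent noise, uniform on $[-\sigma/2,\sigma/2]$. Our upper bounds are uniform over all such laws. They therefore also hold for correlated prices which are $\sigma$-noisy conditionally on some other process, such as the weather.

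\section{Localization of optimal strategies}\label{sec:main}

\begin{thm}[Minimum switching times]\label{thm:leak}
Consider a switching store with $a<1$, and let $p_->0$. There is a constant $K$, depending only on the store and on $p_\pm$, such that for all $\sigma$-noisy prices and all $k,h\geq1$,
\[
\PP(h_k>h)\le Ke^{-\sigma^2h/K}.
\]
\end{thm}

We say that a strategy \emph{fills $N$ times} in $I$ if $I$ contains $N$ non-overlapping intervals, each of which begins with the store empty and ends with it full.

\begin{thm}[General constraints]\label{thm:general}
Consider a finite-memory store, and let $\rho\in(0,1)$. There is a constant $K$, depending only on $\rho,M,d,r,\bar c,\varphi$ and $p_\pm$, such that for all $\sigma$-noisy prices and all $k,h\ge1$, each of the following events has probability at most $Ke^{-\sigma^2h/K}$:
\begin{enumerate}[(i)]
\item two $(k+h)$-optimal strategies differ in at least $\rho h$ periods of $[k,k+h]$;
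\item some $(k+h)$-optimal strategy fills at least $\rho h$ times in $[k,k+h]$, and yet $h_k>h$.
\end{enumerate}
\end{thm}

Prices may be negative here. Some condition such as cycling is needed in (ii), for a reason noted in \cite{Prat}. Take an unconstrained store with $M=1$, $\varphi(1)=1$, $\varphi(-1)=-\frac12$ and price range $[2,10]$. Let $p_1$ be uniform on $[2,3]$ and later prices uniform on $[3,4]$. No trade is then profitable. A price of $10$ at any later date, however, makes it optimal to buy in period $1$. Hence $h_1=\infty$ almost surely.

\begin{thm}[Optimality of the scale]\label{thm:lower}
For every $a\in(0,1]$, there is a switching store and a bounded sequence $\bar p_j\ge1$ with the following property. If $p_j=\bar p_j+\xi_j$, where the $\xi_j$ are independent and uniform on $[-\sigma/2,\sigma/2]$ and $0\le\sigma\le1$, then
\[
\PP(h_1>h)\ge 1-K\sigma^2h\qquad\forall h\ge1,
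\]
where $K$ is an absolute constant. When $\sigma=0$ we have $h_1=\infty$, although there are optimal strategies of arbitrary length which fill and empty the store every six periods.
\end{thm}

For $a<1$, the expected horizon of this store is therefore of order exactly $\sigma^{-2}$ as $\sigma\to0$.

Both upper bounds follow from a result about general finite-state systems.

\begin{defn}[Trellis]
A \emph{trellis} of width $n$ and gap $g>0$ has a set $S_j$ of at most $n$ states at each time $j$, and a set of edges in $S_{j-1}\times S_j$ for each period $j$. Each edge $e$ has a fixed cost $c(e)\in\re$ and a \emph{trade} $y(e)\in\re$. Two trades in the same period are either equal or differ by at least $g$.
\end{defn}

A path $\gamma$ across $I$ uses one edge $e_j$ in each period of $I$. Its cost over $J\subset I$ is
\[
C_J[\gamma]=\sum_{\text{periods }j\text{ of }J}\big(c(e_j)+p_jy(e_j)\big).
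\]
It is \emph{minimal} if no path with the same end states is cheaper. We write $D_J(\gamma,\gamma')$ for the number of periods of $J$ in which two paths have different trades. In the next two statements, neither the prices nor the fixed costs need be bounded.

\begin{thm}[Anti-concentration for minimal paths]\label{thm:ac}
For all $n\geq1$ and $\rho,\eta\in(0,1)$, there exists $\varepsilon>0$ with the following property. Take any trellis of width $n$ and gap $g$, any $\sigma$-noisy prices, any interval $I$ and any $z\in\re$. The probability that there exist minimal paths $\gamma,\gamma'$ across $I$ with
\[
D_I(\gamma,\gamma')\ge\rho|I|\qquad\text{and}\qquad\big|C_I[\gamma]-C_I[\gamma']-z\big|\le\varepsilon g\sigma\sqrt{|I|}
\]
is at most $\eta$.
\end{thm}

\begin{cor}\label{cor:exp}
For all $n\geq1$ and $\rho\in(0,1)$, there exists $K$ with the following property. In the setting of Theorem~\ref{thm:ac}, let $\Delta>0$ and $L=\lceil K\Delta^2/(g\sigma)^2\rceil$. The probability that there exist minimal paths $\gamma,\gamma'$ across $I$ with $D_I(\gamma,\gamma')\ge\rho|I|$ and
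\begin{equation}\label{eq:close}
\big|C_J[\gamma]-C_J[\gamma']\big|\le\Delta\qquad\text{for every interval }J\subset I
\end{equation}
is at most $2^{1-|I|/L}$.
\end{cor}

\begin{proof}
Let $\varepsilon$ be given by Theorem~\ref{thm:ac} for $\rho/2$ and $\eta=4^{-4/\rho}$, and put $K=\varepsilon^{-2}$. We may assume that $|I|\ge L$. Cut $I$ into $N=\lfloor|I|/L\rfloor$ intervals with lengths between $L$ and $2L$. If $\gamma,\gamma'$ exist, then the intervals $J$ with $D_J\ge\rho|J|/2$ have total length at least $\rho|I|/2$, so there are at least $\rho N/4$ of them. On each of these, the event of Theorem~\ref{thm:ac} occurs with $z=0$. These events are independent for different intervals. The probability is therefore at most $2^N\eta^{\rho N/4}=2^{-N}$.
\end{proof}

\section{Separation of the costs of minimal paths}\label{sec:ac}
In this section we prove Theorem~\ref{thm:ac}, by downward induction on the number $m$ of disjoint minimal paths. On intervals where $m+1$ such paths are common, the induction hypothesis supplies fluctuations. On longer intervals, $m$ surviving paths are forced through bottlenecks which depend only on nearby prices. This allows us to add up the fluctuations as independent random variables.

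\subsection{Preliminary results and definitions}
Dividing prices by $\sigma$, trades by $g$ and fixed costs by $g\sigma$, we may assume that $g=\sigma=1$.

We first break ties. Number the edges $1,2,\ldots$, and give the $i$th edge the \emph{weight} $(\text{its cost},2^i)\in\re^2$. Weights are added as vectors and ordered lexicographically, so different finite sets of edges have different weights. A \emph{geodesic} is the path of least weight between given end states. There are at most $n^2$ geodesics across $I$, and they depend only on the prices in $I$.

\begin{lemma}\label{lem:unique}
\begin{enumerate}[(i)]
\item Restrictions of geodesics are geodesics. If two geodesics are in the same state at each of two times, then they coincide between those times.
\item Almost surely, any two minimal paths with the same end states have the same trades.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from additivity of the weights and uniqueness. For (ii), two fixed paths with different trades have equal cost with probability zero, and there are countably many pairs.
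\end{proof}

Two paths are \emph{disjoint} if they are never in the same state, even at their ends. The \emph{rank} $\rk(I)\le n$ is the largest number of pairwise disjoint geodesics across $I$. Given the end states of two geodesics $\gamma,\gamma'$ across $I$, write $H_J=C_J[\gamma]-C_J[\gamma']$ and $D_J=D_J(\gamma,\gamma')$. Define
\[
Q_m(I,\rho,\delta)=\sup\PP\big(\rk(I)\ge m,\ D_I\ge\rho|I|,\ |H_I-z|\le\delta\big),
\]
where the supremum is over $z\in\re$ and over the four end states. We will prove the following statement for $m=n+1,n,\ldots,1$:
\begin{quote}
$(A_m)$\quad For all $\rho,\eta\in(0,1)$ there exists $\varepsilon=\varepsilon(n,m,\rho,\eta)>0$ such that $Q_m(I,\rho,\varepsilon\sqrt{|I|})\le\eta$ for every interval $I$.
\end{quote}
The constant may not depend on the trellis or on the laws of the prices. Statement $(A_{n+1})$ is trivial. When $m=1$ the rank condition is automatic. Theorem~\ref{thm:ac} therefore follows from $(A_1)$, Lemma~\ref{lem:unique}(ii) and a union bound over the at most $n^4$ choices of end states.

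\begin{lemma}[Passing to a subinterval]\label{lem:restrict}
Let $J\subset I$. Fix the end states of $\gamma,\gamma'$ on $I$, and fix all prices outside $J$. Then, for every $z$,
\[
\PP\big(\rk(J)\ge m,\ D_J\ge\rho|J|,\ |H_I-z|\le\delta\big)\le n^4Q_m(J,\rho,\delta).
\]
Moreover, $Q_1(I,\rho,\delta)\le2n^4|I|\delta$.
\end{lemma}

\begin{proof}
There are at most $n^4$ possibilities for the states of $\gamma,\gamma'$ at the ends of $J$. For each possibility, the parts of the paths outside $J$ are geodesics determined by the fixed prices. Thus $H_I=H_J+z_0$ for a constant $z_0$, and a union bound gives the first claim.

If $J$ is a single period $j$, then the end states determine the two edges. When their trades differ, $H_J$ is an affine function of $p_j$ with slope at least $1$ in absolute value. Hence $Q_1(J,\rho,\delta)\le2\delta$. The second claim follows by summing over the periods of $I$.
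\end{proof}

From now on, fix $m\in\{1,\ldots,n\}$.

\begin{defn}[Gates]
A time $t\in I$ is a \emph{gate} of $I$ if the geodesics across $I$ together occupy at most $m$ states at time $t$.
\end{defn}

\begin{lemma}\label{lem:gate}
If $I$ contains $n^4$ non-overlapping intervals of rank at most $m$, then $I$ has a gate.
\end{lemma}

\begin{proof}
Call a period a junction if some two geodesics across $I$ are in the same state at exactly one of its ends. By Lemma~\ref{lem:unique}(i), each pair produces at most two junctions. There are thus at most $n^2(n^2-1)<n^4$ junctions, and one of the given intervals contains none. On that interval, any two of the geodesics either coincide or are disjoint. They therefore have at most $m$ different restrictions to it, and each of its times is a gate of $I$.
\end{proof}

The next lemma shows that, between gates, geodesics nearly always follow a rule which depends only on local prices.

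\begin{lemma}[Rigidity]\label{lem:rigid}
Let $t_0<\cdots<t_u$ be times in $I$, and let $X_j\subset S_{t_j}$ have at most $m$ elements. Let $\Lambda_j$ be the family of $m$ disjoint paths from $X_{j-1}$ to $X_j$ of least total weight, if such a family exists. Suppose that $\rk(I)\ge m$ and that every geodesic across $I$ passes through every $X_j$. Then every $\Lambda_j$ exists. Moreover, each geodesic across $I$ follows a member of $\Lambda_j$ on $[t_{j-1},t_j]$ for all but at most $m!+m$ values of $j$.
\end{lemma}

\begin{proof}
Let $\beta_1,\ldots,\beta_m$ be disjoint geodesics across $I$. They occupy all of each $X_j$, so $\Lambda_j$ exists. It is unique, because a disjoint family is determined by its edges. Give the label $i$ to the state of $\beta_i$ in $X_j$. Then $\Lambda_j$ induces a permutation $\pi_j$ of the labels.

Suppose that $\Lambda_j$ differs from the restriction of $\{\beta_i\}$ for $m!$ indices $j_1<\cdots<j_{m!}$. Two of the $m!+1$ permutations $\mathrm{id},\ \pi_{j_1},\ \pi_{j_2}\pi_{j_1},\ldots$ are equal. Hence $\pi_{j_w}\cdots\pi_{j_v}=\mathrm{id}$ for some $v\le w$. Replace the family $\{\beta_i\}$ by $\Lambda_j$ on the intervals with indices $j_v,j_{v+1},\ldots,j_w$. This produces $m$ paths, the $i$th of which has the same end states as $\beta_i$, and their total weight is strictly smaller. This is impossible. So there are fewer than $m!$ such indices.

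Now let $\gamma$ be any geodesic across $I$. If it has the label $i$ at two of the times $t_j$, then it coincides with $\beta_i$ between them. Its label therefore changes at most $m-1$ times, and on every other interval $[t_{j-1},t_j]$ it follows one of the $\beta_i$.
\end{proof}

We will use the \emph{Kolmogorov--Rogozin inequality} \cite{Rog}, \cite[Chapter 2]{Pet}. Write $\mathcal Q(W,\delta)=\sup_z\PP(|W-z|\le\delta)$. There is an absolute constant $K_0$ such that, for independent real random variables $W_j$ and numbers $0<\delta_j\le\delta$,
\begin{equation}\label{eq:KR}
\mathcal Q\Big(\sum_jW_j,\delta\Big)\le K_0\,\delta\Big(\sum_j\delta_j^2\big(1-\mathcal Q(W_j,\delta_j)\big)\Big)^{-1/2}.
\end{equation}

\subsection{The induction}
We begin with intervals which are at most just long enough to make a gate likely. For $\kappa\in(0,1)$, call $B=[s,t]$ a \emph{$\kappa$-block} if either $|B|=1$, or $[s,t-1]$ has no gate with probability at least $\kappa$. This property is deterministic. Note that the conclusion of the following lemma involves no condition on the rank.

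\begin{lemma}\label{lem:block}
Assume $(A_{m+1})$. For all $\kappa,\rho,\theta\in(0,1)$, there exists $\varepsilon=\varepsilon(n,m,\kappa,\rho,\theta)>0$ such that $Q_1(B,\rho,\varepsilon\sqrt{|B|})\le\theta$ for every $\kappa$-block $B$.
\end{lemma}

\begin{proof}
Put $A=\max(2n^4,4/\kappa)$ and fix an integer $N>4(2A/\theta+1)/\rho$. Blocks with $|B|\le N$ are covered by the last claim of Lemma~\ref{lem:restrict}. Otherwise, write $B=[s,t]$ and cut $[s,t-1]$ into $N$ intervals $J_i$ whose lengths differ by at most one. Then $|B|/(2N)\le|J_i|\le2|B|/N$.

Let $Y$ be the number of the $J_i$ which have rank at most $m$. It is a sum of independent indicators, and Lemma~\ref{lem:gate} gives $\PP(Y<n^4)\ge\kappa$. If $\EE Y\ge2n^4$, then Chebyshev's inequality gives $\kappa\le4/\EE Y$. In all cases, therefore, $\EE Y\le A$, and so $\PP(Y>2A/\theta)\le\theta/2$.

If $Y\le2A/\theta$, then the $J_i$ of rank at most $m$, together with the last period of $B$, cover fewer than $\rho|B|/2$ periods. In that case $D_B\ge\rho|B|$ forces some $J_i$ to satisfy both $\rk(J_i)\ge m+1$ and $D_{J_i}\ge\rho|J_i|/2$. By Lemma~\ref{lem:restrict},
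\[
Q_1(B,\rho,\delta)\le\frac\theta2+n^4\sum_{i=1}^NQ_{m+1}(J_i,\rho/2,\delta).
\]
Let $\varepsilon'$ be given by $(A_{m+1})$ for $\rho/2$ and $\theta/(2Nn^4)$. The right-hand side is at most $\theta$ whenever $\delta\le\varepsilon'\sqrt{|B|/(2N)}$.
\end{proof}

\begin{prop}
$(A_{m+1})$ implies $(A_m)$.
\end{prop}

\begin{proof}
Given $\rho$ and $\eta$, set
\[
b=2(n!+n),\qquad\kappa=\frac{\rho\eta}{64},\qquad\nu=\frac{\rho}{8b},\qquad\omega=\frac{\rho\nu}{24}.
\]
Choose $\lambda\in(0,\nu/2]$ and then $\theta\in(0,\lambda\eta/4]$ so small that
\begin{equation}\label{eq:choice}
\frac{6n^4}{\nu}\Big(\frac{4n^2\theta}{\omega}+2K_0\sqrt{\frac\lambda\omega}\,\Big)\le\frac\eta2 .
\end{equation}
Let $\varepsilon_1$ be given by Lemma~\ref{lem:block} for $\kappa$, $\rho/8$ and $\theta/n^4$. Call a block $B$ \emph{dense} for a pair of paths if $D_B\ge\rho|B|/8$. Suppose that a $\kappa$-block $B$ lies in an interval $I'$, and fix the end states of two geodesics across $I'$ and the prices outside $B$. Then Lemma~\ref{lem:restrict} gives
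\begin{equation}\label{eq:star}
\PP\big(B\text{ is dense},\ |H_{I'}-z'|\le\varepsilon_1\sqrt{|B|}\big)\le\theta\qquad\forall z'\in\re.
\end{equation}

Now fix $I$, $z$ and the end states of $\gamma,\gamma'$. Put $\delta=\varepsilon_1\sqrt{\lambda|I|}$ and
\[
E=\big\{\rk(I)\ge m,\ D_I\ge\rho|I|,\ |H_I-z|\le\delta\big\}.
\]
We show that $\PP(E)\le\eta$, which proves $(A_m)$ with $\varepsilon=\varepsilon_1\sqrt\lambda$.

\medskip\noindent
\textbf{Step 1: Division into blocks.} Starting at the left end of $I$, let $B_1$ be the shortest interval whose probability of having no gate is less than $\kappa$. Define $B_2,B_3,\ldots$ successively in the same way, cutting off the last interval $B_N$ at the right end of $I$. These intervals are deterministic, and each is a $\kappa$-block.

Call a block \emph{short} if its length is at most $\lambda|I|$. At most $1/\lambda$ blocks are not short. By (\ref{eq:star}), the probability that $E$ occurs and one of these is dense is at most $\theta/\lambda\le\eta/4$.

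Call $B_i$ \emph{guarded} if $2\le i\le N-2$ and both $B_{i-1}$ and $B_{i+1}$ have gates. A block with $2\le i\le N-2$ is unguarded with probability at most $2\kappa$. By Markov's inequality, the unguarded blocks in this range have total length greater than $\rho|I|/8$ with probability at most $16\kappa/\rho=\eta/4$.

Suppose that $E$ occurs but neither of these two exceptional events does. The dense blocks are then all short, and their total length is at least $7\rho|I|/8$. Discarding $B_1,B_{N-1},B_N$ removes at most $3\lambda|I|\le\rho|I|/8$ of this length. Discarding the other unguarded blocks removes at most $\rho|I|/8$. Hence, for one of the two parities of the index,
\begin{equation}\label{eq:parity}
\text{the dense, short, guarded blocks of that parity have total length at least }\rho|I|/4.
\end{equation}
It remains to show, for each parity, that $E$ and (\ref{eq:parity}) hold together with probability at most $\eta/4$.

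\medskip\noindent
\textbf{Step 2: Freezing the gates.} Fix the parity. Call the blocks of the other parity \emph{frozen}, and condition on all of their prices. Call a block \emph{active} if it is short, guarded and not frozen. The conditioning determines which blocks are active.

In each frozen block which has a gate, take its first gate, and the set of states which the geodesics across that block occupy at that time. This gives fixed times $t_0<\cdots<t_u$ and fixed sets $X_0,\ldots,X_u$ of size at most $m$. Every geodesic across $I$ passes through all of these sets. Call $[t_{j-1},t_j]$ the $j$th \emph{stretch}, and define $\Lambda_j$ as in Lemma~\ref{lem:rigid}. Each active block lies in a stretch whose other periods are all frozen. Let $l_j$ be the length of the active block in stretch $j$, with $l_j=0$ if there is none.

Since $l_j\le\nu|I|/2$, we can group consecutive stretches greedily into at most $2/\nu+1\le3/\nu$ \emph{runs}, each with $\sum l_j\le\nu|I|$. On $E$, Lemma~\ref{lem:rigid} shows that both $\gamma$ and $\gamma'$ follow members of $\Lambda_j$, except on at most $b$ stretches. The runs containing these stretches account for an active length of at most $b\nu|I|=\rho|I|/8$. So, if $E$ and (\ref{eq:parity}) hold, then some run has the following properties:
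\begin{enumerate}[(a)]
\item both $\gamma$ and $\gamma'$ follow members of $\Lambda_j$ on each of its stretches;
\item its dense active blocks have total length at least $(\rho|I|/8)(\nu/3)=\omega|I|$.
\end{enumerate}

\noindent
\textbf{Step 3: Adding the fluctuations along a run.} Fix a run and condition also on the prices outside it. Fix one of the at most $n^4$ possibilities for the states of $\gamma,\gamma'$ at its two ends. We bound the probability that this possibility occurs together with (a), (b) and $|H_I-z|\le\delta$. Whether $\Lambda_j$ exists does not depend on the remaining prices, so we may assume that it exists throughout the run. Renumber the stretches of the run from $1$.

Let $Z_0\in X_0^2$ be the chosen pair of initial states. From $Z_{j-1}$, follow the corresponding members of $\Lambda_j$ to reach a pair $Z_j\in X_j^2$. Let $W_j$ be the difference between the costs of these two paths. Put $\chi_j=1$ if both paths are geodesics and the stretch has an active block which is dense for them. Otherwise put $\chi_j=0$. These variables are defined whether or not our event occurs. When it does occur, we have
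\begin{equation}\label{eq:target}
\sum_j\chi_jl_j\ge\omega|I|\qquad\text{and}\qquad\Big|\sum_jW_j-z''\Big|\le\delta,
\end{equation}
where $z''$ is fixed by $z$, the chosen states and the prices outside the run.

For a given value of $Z_{j-1}$, the triple $(Z_j,\chi_j,W_j)$ depends only on the prices in stretch $j$. The event that the \emph{itinerary} $(Z_j,\chi_j)_j$ takes a given value is therefore an intersection of independent events, one for each stretch. Conditionally on the itinerary, the $W_j$ are independent.

Call $j$ \emph{rare} for an itinerary if $\chi_j=1$ and the transition from $Z_{j-1}$ to $(Z_j,1)$ has probability less than $2\theta$. As $Z_j$ takes at most $n^2$ values, $j$ is rare with probability at most $2n^2\theta$. The sum of $l_j$ over rare $j$ thus exceeds $\omega|I|/2$ with probability at most $4n^2\theta/\omega$.

Consider any other itinerary which satisfies the first inequality in (\ref{eq:target}). Let $G$ be the set of $j$ which have $\chi_j=1$ and are not rare. Then $\sum_{j\in G}l_j\ge\omega|I|/2$. For $j\in G$, apply (\ref{eq:star}) with $I'$ equal to stretch $j$ and with end states $Z_{j-1},Z_j$. Dividing by the probability of the transition, we find that, conditionally on the itinerary,
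\[
\mathcal Q\big(W_j,\varepsilon_1\sqrt{l_j}\big)\le\frac{\theta}{2\theta}=\frac12 .
\]
Active blocks are short, so $\varepsilon_1\sqrt{l_j}\le\delta$. Fixing the $W_j$ with $j\notin G$ and applying (\ref{eq:KR}) to the others gives
\[
\mathcal Q\Big(\sum_jW_j,\delta\Big)\le\frac{K_0\,\varepsilon_1\sqrt{\lambda|I|}}{\sqrt{\varepsilon_1^2\,\omega|I|/4}}=2K_0\sqrt{\frac\lambda\omega}.
\]
So (\ref{eq:target}) has probability at most $4n^2\theta/\omega+2K_0\sqrt{\lambda/\omega}$. Sum over the at most $3/\nu$ runs and $n^4$ choices of states. By (\ref{eq:choice}), the total is at most $\eta/4$, as required.
\end{proof}

This completes the induction and the proof of Theorem~\ref{thm:ac}.

\section{Stores with operating constraints}\label{sec:stores}
To apply Corollary~\ref{cor:exp}, we represent optimal strategies as minimal paths, verify (\ref{eq:close}), and show that strategies which never meet must often trade differently. Below, $c^*>0$ is a bound on the absolute cost of one period of an admissible strategy. Bounded values of $h$ are always covered by increasing $K$.

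\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take $(\ell_{j-d},\ldots,\ell_j)$ as the state at time $j$. Join two consistent states by an edge when $c_j$ is finite, and give the edge the fixed cost $c_j$ and the trade $\varphi(q_j)$. This trellis has width at most $(M+1)^{d+1}$, and its gap depends only on $\varphi$ and $M$. Every $(k+h)$-optimal strategy gives a minimal path across $[0,k+h]$.

Let $q,q'$ be $(k+h)$-optimal, and let $J=[s,t]\subset[0,k+h]$ have length at least $2(r+d)$. Steer from $q$ to $q'$ starting at time $s$, and back to $q$ starting at time $t-d-r$. The resulting strategy has the same costs as $q$ outside $J$. It has the same costs as $q'$ in all but at most $2(r+d)$ periods of $J$. Since $q$ is optimal,
\[
C_J[q]\le C_J[q']+4(r+d)c^*.
\]
This bound is trivial for shorter $J$. By symmetry, (\ref{eq:close}) holds with $\Delta=4(r+d)c^*$. Corollary~\ref{cor:exp} now gives (i).

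For (ii), suppose that $q$ fills at least $\rho h$ times and that $h_k>h$. Some $(k+h)$-optimal $q'$ then differs from $q$ in one of the first $k$ periods. Both start in the same state. By Lemma~\ref{lem:unique}(ii), almost surely they are in different states at all times in $[k,k+h]$.

Consider a subinterval of $[k,k+h]$ in which $q$ fills $d$ times. If $q$ and $q'$ agreed throughout it, then $\ell-\ell'$ would be constant there. This constant is at most $0$ when $q$ leaves the store empty and at least $0$ when $q$ leaves it full, so it would vanish. The subinterval has length at least $d$, so the states would agree at its right end. This is a contradiction. Hence $q$ and $q'$ differ in at least $\lfloor\rho h/d\rfloor$ periods of $[k,k+h]$. For $h\ge d/\rho$ this is at least $\rho h/(2d)$, and (ii) follows from (i).
\end{proof}

\subsection{A store with minimum switching times}
A switching store has a continuum of levels. Leakage nevertheless confines its optimal strategies to a finite trellis.

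\begin{proof}[Proof of Theorem~\ref{thm:leak}]
Let the slopes of $\varphi$ lie in $[w_-,w_+]$, where $w_->0$. Fix an integer $R\ge1$ with $a^Rp_+w_+<p_-w_-$.

\medskip\noindent
\textbf{Step 1: Optimal strategies empty the store at least every $R$ periods.} Let $s<t$ be consecutive times at which the store is empty, with $t-s\ge2$. Then $q_{s+1}>0>q_t$. For small $x>0$, decrease $q_{s+1}$ by $x$ and increase $q_t$ by $a^{t-s-1}x$. The intermediate levels stay positive, the level at $t$ is unchanged, and no sign changes. The new strategy is therefore admissible. The cost increases by at most $x(a^{t-s-1}p_+w_+-p_-w_-)$, so optimality implies that $t-s\le R$.

\medskip\noindent
\textbf{Step 2: A finite trellis.} Let $q$ be $(k+h)$-optimal, and let $s<t\le k+h$ be consecutive empty times. Count $0$ and the power limits among the breakpoints of $\varphi$. For $s<j\le t$, put $U_j=\{0\}$ if $q_j=0$. Otherwise let $U_j$ be a closed interval between consecutive breakpoints which contains $q_j$. The vectors in $\prod_jU_j$ which lead from empty to empty, with levels in $[0,M]$, form a polytope. Any of them may be substituted into $q$ without violating (\ref{eq:switch}), and the cost is affine on the polytope.

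By Step 1, the polytope belongs to a finite list which depends only on the store and on $R$. Distinct vertices have different trades. So, almost surely, they have different costs for every $s$ and every polytope in the list, and the minimizer is a vertex. It follows that there is a fixed finite set $\mathcal L$ which almost surely contains the levels of all $(k+h)$-optimal strategies up to time $k+h-R$.

Take $(\ell_{j-\tau},\ldots,\ell_j)\in\mathcal L^{\tau+1}$ as the state at time $j$. Two consistent successive states determine $q_{j-\tau},\ldots,q_j$. Join them if $q_j$ obeys the power limits and $q_iq_j\ge0$ for $j-\tau\le i<j$. Give this edge the trade $\varphi(q_j)$ and no fixed cost. The width and gap of this trellis do not depend on $\sigma$. Almost surely, every $(k+h)$-optimal strategy gives a minimal path across $[0,k+h-R]$.

\medskip\noindent
\textbf{Step 3: Comparison of costs.} Let $q,q'$ be $(k+h)$-optimal, and let $J=[s,t]\subset[0,k+h]$ have length at least $4R+2\tau$. Follow $q$ until its first empty time $s_1\ge s$. Stay idle until the first empty time of $q'$ at or after $s_1+\tau$, and then follow $q'$. Return to $q$ by time $t$, using the same construction backwards. This strategy is admissible and agrees with $q$ outside $J$. It agrees with $q'$ in all but at most $4R+2\tau$ periods of $J$. As before, (\ref{eq:close}) holds with $\Delta=2(4R+2\tau)c^*$.

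\medskip\noindent
\textbf{Step 4: Counting disagreements.} Let $h\ge2R+\tau$ and suppose that $h_k>h$. Two $(k+h)$-optimal strategies then differ in one of the first $k$ periods. Almost surely, they are in different states throughout $I=[k,k+h-R]$. Suppose that they made the same trades throughout $[s,s+R+\tau]\subset I$. Then $\ell_j-\ell'_j=a^{j-s}(\ell_s-\ell'_s)$ would have constant sign there. Each strategy has an empty time in this interval, so the difference would vanish, and the states would agree at its right end. Hence
\[
D_I\ge\Big\lfloor\frac{|I|}{R+\tau}\Big\rfloor\ge\frac{|I|}{2(R+\tau)},
\]
and Corollary~\ref{cor:exp} completes the proof.
\end{proof}

The \emph{rolling policy} with window $h$ chooses $q_k$ by solving $P_{\min(k+h,T)}$ with its earlier decisions held fixed.

\begin{cor}
In the setting of Theorem~\ref{thm:leak}, let $\eta\in(0,1)$ and $h\ge K\sigma^{-2}\log(KT/\eta)$. With probability at least $1-\eta$, the rolling policy solves $P_T$ exactly.
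\end{cor}

\begin{proof}
With probability at least $1-\eta$, we have $h_k\le h$ for all $k\le T$. On this event, whenever $k+h\le T$, all solutions of $P_{k+h}$ and of $P_T$ share their first $k$ decisions. By induction on $k$, the policy makes these decisions. Once $k+h>T$, it is solving the remainder of $P_T$ itself.
\end{proof}

\section{An illustrative example}\label{sec:example}
We now prove Theorem~\ref{thm:lower}. Take a switching store with $M=q^\pm_{\max}=1$, $\varphi(q)=q$ and $\tau=2$. Let
\[
\bar p_1=2,\qquad\bar p_j=1\ \text{ for odd }j>1,\qquad\bar p_j=3a^{-3}\ \text{ for even }j.
\]
The best cycle buys in an odd period, sells three periods later, and can be repeated every six periods. Whether the first cycle should begin in period $1$ will depend on $T$ modulo $6$.

Let $N$ be the least integer with $6N-2\ge h+1$, and let $T\in\{6N-2,6N\}$. Write $\Pi(q)$ for the profit of $q$ at the prices $\bar p$. Let $q^\circ$ perform $N$ such cycles in succession, beginning in period $1$ if $T=6N-2$ and in period $3$ if $T=6N$. Its profit is $2N-1$ or $2N$ respectively. For an admissible $q$, define the loss $F(q)=\Pi(q^\circ)-\Pi(q)$.

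\medskip\noindent
\textbf{Step 1: The loss controls the first decision.} Divide $q$ into $m$ \emph{rounds}, each a sequence of purchases followed by a sequence of sales, with idle periods allowed. Let $u_i$ be the period of the first purchase in round $i$, and put $u_{m+1}=T+3$. Round $i$ occupies the periods $u_i\le j<u_{i+1}$. By (\ref{eq:switch}), its length is at least $6$. Hence
\[
e:=T+2-6m=(u_1-1)+\sum_{i=1}^m(u_{i+1}-u_i-6)\ge0,
\]
and so $m\le N$. Call a round \emph{tight} if its length is $6$. A tight round has one purchase, in period $u_i$, and one sale, in period $u_i+3$.

Let round $i$ buy $x_i$ and sell $a^3v_i$ in total, and put $V=\sum_iv_i$. Energy is held for at least three periods after any purchase. Thus $v_i\le1$ and $V\le\sum_ix_i$, and
\[
\Pi(q)\le3V-\sum_ix_i-q_1\le2V-q_1 .
\]
If $T=6N-2$, then $V\le N-1+q_1$. Indeed, either $m\le N-1$, or else $e=0$, in which case $u_1=1$, the first round is tight and $v_1\le q_1$. Consequently
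\begin{equation}\label{eq:first}
F(q)\ge1-q_1\ \text{ if }T=6N-2,\qquad F(q)\ge q_1\ \text{ if }T=6N.
\end{equation}
In both cases $F(q)\ge0$ and $N-V\le(1+F(q))/2$.

\medskip\noindent
\textbf{Step 2: Strategies with small loss are nearly periodic.} Put $q_j=0$ for $j>T$. We claim that, for an absolute constant $K_1$,
\begin{equation}\label{eq:var}
\sum_{j=1}^T|q_j-q_{j+6}|\le K_1\big(1+F(q)\big).
\end{equation}
Since $m\geq V$, we have $e\le6(N-V)+2$. A round of length $l\ge7$ has $l\le7(l-6)$, so at most $7e$ of the periods $1,\ldots,T+2$ lie outside tight rounds. Thus at most $14e+4$ terms in (\ref{eq:var}) involve a period outside the tight rounds, and each is at most $2$. The remaining terms compare consecutive tight rounds. Their sum is at most
\[
2\sum_{i\text{ tight}}\big((1-v_i)+(1-x_i)\big)\le2\big((N-V)+(N-V+7e)\big),
\]
where we have used the fact that at most $7e$ is bought outside tight rounds. This proves (\ref{eq:var}).

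\medskip\noindent
\textbf{Step 3: Adding the noise.} Let $\Xi_j=\xi_j+\xi_{j-6}+\cdots$, the sum being over positive indices, and let $\Xi=\max_{j\le6N}|\Xi_j|$. Summation by parts and (\ref{eq:var}) give
\[
\Big|\sum_j\xi_jq_j\Big|=\Big|\sum_j\Xi_j(q_j-q_{j+6})\Big|\le K_1\Xi\big(1+F(q)\big).
\]
If $q$ is optimal for the noisy prices, then comparison with $q^\circ$ yields $F(q)\le2K_1\Xi(1+F(q))$. So $F(q)\le1/3$ whenever $\Xi\le1/(8K_1)$. In that case, by (\ref{eq:first}), solutions of $P_{6N-2}$ have $q_1\ge2/3$, while solutions of $P_{6N}$ have $q_1\le1/3$. Both are $(1+h)$-optimal, so $h_1>h$. Kolmogorov's maximal inequality, applied to each residue class modulo $6$, gives
\[
\PP\big(\Xi>1/(8K_1)\big)\le64K_1^2\cdot6N\cdot\frac{\sigma^2}{12}\le K\sigma^2h.
\]
When $\sigma=0$, the strategies $q^\circ$ are optimal and $h_1>h$ for every $h$. This proves Theorem~\ref{thm:lower}.\qed

\section{Conclusions}\label{sec:conc}
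A minimum switching time can make today's decision depend on arbitrarily distant events, however often the store cycles. Independent price noise of any size $\sigma$ removes this dependence on the time scale $\sigma^{-2}$, and no shorter scale works in general. We have proved this for leaking stores with switching times and positive prices, and for steerable finite-memory stores which keep cycling. Theorem~\ref{thm:ac} and Corollary~\ref{cor:exp} use nothing specific to storage. They apply equally to finite-state models of thermal units, or of several stores sharing one connection.

Two limitations remain. The induction runs over the number of states, so our constants are far too large to serve as numerical planning horizons, and we do not know whether they can be made polynomial in that number. The proof also needs a finite trellis. It does not cover switching at arbitrary instants of continuous time, as in \cite{FMW}, or ramping limits on a continuous range of powers.

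\end{document}
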